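# Log-Time Optimal K-Means for 1D Data: Exact Range Queries with Proof and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Once one-dimensional data is sorted and its prefix sums are stored, binary search clusters any range of it very quickly, but only to a local optimum. This paper determines how much preprocessing is needed to obtain the global optimum in logarithmic time.

There are two main results. (1) After $O(n^2\log^5 n)$ preprocessing, the optimal $k$-means cost of **any range, for any $k$**, can be returned in $O(\log n)$ time, and an optimal clustering in $O(k+\log n)$ time. This covers $\Theta(n^3)$ different problems and holds for every Monge cost. (2) Subquadratic preprocessing leaves nearly linear query time. This is unconditional for general Monge costs. For unweighted $k$-means, it holds unless satisfiability of Boolean formulas can be decided exponentially faster than by exhaustive search. The same reduction rules out truly sublinear update time for exact 1D $k$-means under insertions.

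**Keywords: $k$-means clustering, one-dimensional clustering, range queries, Monge property, binary search, lower bounds**

# 1. Introduction

One-dimensional $k$-means is often solved many times on the same array. Any-precision quantization [2], for example, clusters a set of model weights and then repeatedly subdivides the resulting ranges. Hyun [1] designed algorithms for this setting. After sorting and computing prefix sums, they accept a start index and a stop index, and they depend on $n$ only logarithmically per step. For two clusters, a single binary search finds a fixed point of Lloyd's algorithm. As [1] points out, that fixed point need not be optimal.

Exact methods offer two alternatives. One can solve each query from scratch in $O(n\log(k+1))$ time [5], or tabulate all answers in $\Theta(n^3)$ time and space. This paper shows that logarithmic query time needs only near-quadratic preprocessing, and that the exponent 2 is the right one.

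1. **An exact log-time algorithm for every range and every $k$.**

   **Theorem 1.** *For $n$ sorted points with positive weights, a data structure of size $O(n^2\log^3 n)$ can be built deterministically in $O(n^2\log^5 n)$ time with the following guarantee. Given $0\le l<r\le n$ and $1\le k\le r-l$, it returns the optimal $k$-means cost of $x_{l+1},\dots,x_r$ in $O(\log n)$ time, and the boundaries of an optimal clustering in $O(k+\log n)$ time. The same holds for every Monge cluster cost that can be evaluated in constant time.*

2. **An unconditional lower bound.** The algorithm uses its input only by evaluating cluster costs. Among such algorithms it is optimal up to logarithmic factors.

   **Theorem 2.** *Suppose a data structure answers these queries for all Monge costs, each with probability at least $2/3$, and accesses the cost only through evaluations. If it makes at most $P$ evaluations in preprocessing and at most $t$ per query, then $P+nt=\Omega(n^2)$, even for $k=3$.*

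3. **A lower bound for $k$-means itself.** A $k$-means instance is described by only $O(n)$ numbers, so it requires a different argument.

   **Theorem 3.** *Fix $0<\varepsilon<1$, and consider unweighted points with $O(\log n)$-bit integer coordinates on a word RAM. Suppose that either*

   *(a) the optimal cost of a range can be reported in $n^{1-\varepsilon}k^{O(1)}$ time after $O(n^{2-\varepsilon})$ preprocessing, or*

   *(b) the optimal cost can be maintained under $n$ insertions in amortized time $n^{1-\varepsilon}k^{O(1)}$.*

   *Then satisfiability of De Morgan formulas with $\nu$ variables and size $2^{o(\nu)}$ can be decided in $O(2^{(1-\varepsilon/5)\nu})$ time. It suffices that costs be reported with additive error at most 1.*

Together, these results show that preprocessing has a threshold. With $n^{2-\varepsilon}$ time it cannot improve polynomially on solving each query from scratch. With $n^2\log^5 n$ time it makes every query logarithmic.

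# 2. Background

## 2.1 $k$-Means Clustering on a Range

Let $x_1\le\dots\le x_n$ be the data, and call the possible cluster boundaries $0,\dots,n$ *vertices*. Let $c(i,j)$ be the weighted within-cluster sum of squares of $x_{i+1},\dots,x_j$. Prefix sums give $c(i,j)$ in constant time. Optimal clusters can be taken to be contiguous, so a query asks for

$$\mathrm{OPT}(l,r,k)=\min_{l=b_0<b_1<\dots<b_k=r}\ \sum_{i=1}^k c(b_{i-1},b_i).$$

The cost satisfies the *Monge inequality* [3, 4]:

$$c(i,j)+c(i',j')\le c(i,j')+c(i',j)\qquad(i<i'<j<j').\tag{1}$$

Section 3 uses only (1), so it also applies to $k$-medians and Bregman clustering [4]. As in [4, 5], arithmetic and comparisons take constant time.

## 2.2 Monge Costs and Paths

It is convenient to allow empty clusters. Put $\lambda=1+3\max|c|$, $w(i,i)=0$, and $w(i,j)=c(i,j)-\lambda$ for $i<j$. Then $w(i,u)+w(u,j)<w(i,j)$ whenever $i<u<j$. With (1), this gives

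$$w(i,j)+w(i',j')\le w(i,j')+w(i',j)\qquad(i\le i'\le j\le j').\tag{2}$$

A *$k$-path* is a sequence $b_0\le\dots\le b_k$ of vertices. Its weight is $\sum_i w(b_{i-1},b_i)$, and its *cells* are the closed intervals $[b_{i-1},b_i]$. Let $D_k(l,r)$ be the least weight of a $k$-path from $l$ to $r$, with $D_0(l,r)=\infty$ for $l\ne r$.

If $k\le r-l$, every optimal path is strictly increasing. Otherwise one could delete a repeated entry and split a step of length at least two, lowering the weight. Hence $\mathrm{OPT}(l,r,k)=D_k(l,r)+k\lambda$.

**Lemma 1 (uncrossing).** *The coordinatewise minimum and maximum of two $k$-paths are $k$-paths, and their total weight is at most that of the original two.*

*Proof.* At each step, either the same two edges are used, or edges $(i,j')$ and $(i',j)$ with $i\le i'\le j\le j'$ are replaced by $(i,j)$ and $(i',j')$. Apply (2). ∎

Thus there is a coordinatewise smallest optimal $k$-path from $l$ to $r$. Call it the *canonical path* $\pi(l,r,k)$. Every contiguous part of a canonical path is canonical, since otherwise that part could be replaced. Lemma 1 also shows that $D_k$ satisfies (2) for $k\ge1$.

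**Time Complexity:** If $G$ satisfies (2), the leftmost minimizer of $F(u)+G(u,r)$ over $u\le r$ is nondecreasing in $r$. Solving the middle value of $r$ first and recursing finds all minima in $O(n\log n)$ time. We call this computation, or its mirror image, a *dynamic programming step*.

## 2.3 Relevant Works

For a single instance, Wu [3] gave an $O(kn)$ algorithm. Aggarwal, Schieber and Tokuyama [6] studied the general Monge problem, and Chi and Lian [5] recently reached $O(n\log(k+1))$. Grønlund et al. [4] gave a linear-space structure that clusters the whole array for any $k$ in $O(n)$ time, after $O(n^2)$ preprocessing. Abrahamsen et al. [8] studied range clustering. Their exact structures concern $k$-center, and their approximation framework excludes $k$-means.

The closest technique is the alignment oracle of Charalampopoulos, Gawrychowski, Mozes and Weimann [9]. From it, and from the planar distance oracles it builds on, we take the idea of storing one Voronoi diagram per source and separator, in a persistent search tree. Their oracle is almost linear in the size of a grid, but the natural grid for our problem has $\Theta(n^3)$ vertices.

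The new ingredient is a family of very narrow separators that serves all ranges and all values of $k$ of one order of magnitude. It rests on interlacing of optimal paths, which goes back to Boyce et al. [7]. Meeting long paths with few vertices is in the spirit of Ullman and Yannakakis [10].

Reductions from formula satisfiability to grid paths were developed for sequence alignment [12, 13]. The cancellation in Section 4.3 resembles kick factorization in beam optics [14]. Henzinger and Kale [15] proved conditional lower bounds for dynamic $k$-means in terms of $k$. Theorem 3(b) gives a bound in terms of $n$, on the line.

# 3. Novel Approach and Proof of Validity

An optimal clustering with about $K$ clusters will be shown to place a boundary in a known *window*. All windows together contain about $n/K$ vertices, up to logarithmic factors. For each such vertex we can afford a dynamic programming table of size $nK$. A query then has to find where, and after how many clusters, its path leaves the window. One binary search does this.

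## 3.1 Definitions and Key Observations

Let $L=\lceil\log_2(n+1)\rceil$.

- A **block** is a set $\{t2^s,\dots,(t+1)2^s-1\}\subseteq[0,n]$. The usual dyadic decomposition splits any interval of vertices into at most $2L$ blocks.
- A **scale** is a power of two $K$ with $8L\le K\le n$. Put $q_K=\lfloor K/(8L)\rfloor$.
- For a block $I=[a,b]$ with $|I|\ge4q_K$, the **window** $J(I,K)$ is a shortest cell of $\pi(a,b,q_K)$.
- For $r-l\ge K$, the **chosen block** $I(l,r,K)$ is a block in the decomposition of $[l,r-1]$ that contains the most entries of $\pi(l,r,K)$.

Now fix a scale $K$, one of its windows $J$, and a source $l\le\min J$. Write $m=\max J$.

- A **site** is a pair $s=(u,h)$ with $u\in J$, $0\le h<2K-1$ and $D_h(l,u)<\infty$. It is *available at level $k$* if $h<k$.
- Sites are **ordered** by $(u,h)\prec(u',h')$ if $h>h'$, or if $h=h'$ and $u<u'$.
- A path from $l$ has **type** $(u,h)$ if $b_h=u$ and $b_{h+1}>m$.

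For $r>m$ and $k>h$, let $f_s(r,k)$ be the least weight of a $k$-path of type $s=(u,h)$ ending at $r$. Then

$$f_s(r,k)=D_h(l,u)+R_{k-h}(u,r),\tag{3}$$

where $R_1(u,r)=w(u,r)$ and $R_{t+1}(u,r)=\min_{m<v\le r}\bigl(R_t(u,v)+w(v,r)\bigr)$. The table $R$ does not depend on $l$.

Within a set $\Sigma$ of available sites, the **owner** of $r$ at level $k$ is the $\prec$-first site minimizing $f_s(r,k)$. A site is **alive in $\Sigma$ at level $k$** if it owns some $r\in(m,n]$.

## 3.2 Algorithm Description

**Preprocessing:**

1. **Few clusters.** Tabulate $D_k(l,r)$ for all $l\le r$ and $k<16L$, with predecessor pointers.
2. **Blocks and windows.** Compute all chosen blocks and all windows.
3. **Window tables.** For each scale $K$, each of its windows $J$, and each $u\in J$, tabulate $D_h(\cdot,u)$ and $R_h(u,\cdot)$ for $h<2K$. Keep pointers for recovering paths.
4. **Sweep.** For each such $K$ and $J$, and each $l\le\min J$, maintain a $\prec$-sorted list of sites, initially empty. For $k=1,\dots,2K-1$:
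   - Prepend the sites with $h=k-1$.
   - While some site is not alive at level $k$ in the set formed by itself and its at most two list neighbors, delete it.
   - Record the resulting list as version $k$.

**Query $(l,r,k)$:**

1. If $k<16L$, read the table.
2. Otherwise let $K$ be the power of two with $K\le k<2K$, and let $J=J(I(l,r,K),K)$.
3. Let $s_1\prec\dots\prec s_t$ be version $k$ of the list for $(K,J,l)$. Binary search for the first $i$ such that $i=t$ or $f_{s_i}(r,k)\le f_{s_{i+1}}(r,k)$.
4. Return $f_{s_i}(r,k)+k\lambda$. If the clustering is wanted, follow the pointers for the two terms of (3).

## 3.3 Proof of Validity

### The Optimal Path Meets the Window

**Lemma 2 (interlacing).** *Let $l\le a\le b\le r$ and $q\ge1$. If $\pi(l,r,k)$ has at least $q$ entries in $[a,b]$, then it has an entry in every cell of $\pi(a,b,q)$.*

*Proof.* Write $\pi(a,b,q)=(p_0,\dots,p_q)$, and suppose that $\pi(l,r,k)$ misses $[p_{i-1},p_i]$. It then has consecutive entries $y_{i-1}<p_{i-1}$ and $y_i>p_i$. Index its neighboring entries accordingly. It has at least $i$ entries in $[a,p_{i-1})$ or at least $q-i+1$ entries in $(p_i,b]$, since otherwise it would have at most $q-1$ in $[a,b]$.

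In the first case $y_0\ge p_0$. Uncross $(y_0,\dots,y_i)$ with $(p_0,\dots,p_i)$. The maximum has the endpoints of the first path, and the minimum has those of the second. By Lemma 1 both are optimal. But the minimum lies below $p_{i-1}$ at index $i-1$, although $(p_0,\dots,p_i)$ is canonical.

In the second case $y_q\le p_q$. Uncross $(y_{i-1},\dots,y_q)$ with $(p_{i-1},\dots,p_q)$. Now the minimum has the endpoints of the first path, is optimal, and lies below $y_i$ at index $i$. This is again a contradiction. ∎

**Lemma 3 (windows).** *Let $K$ be a scale.*

*(a) Its windows have total size $O(nL^2/K)$.*

*(b) If $K\le k\le r-l$, then $J(I(l,r,K),K)$ is defined, lies in $[l,r-1]$, and contains an entry of $\pi(l,r,k)$.*

*Proof.* Write $q=q_K$.

(a) The window of $I$ has at most $|I|/q+1\le2|I|/q$ vertices. The blocks have total size $O(nL)$, and $q\ge K/(16L)$.

(b) The path $\pi(l,r,K)$ is strictly increasing and has $K$ entries in $[l,r-1]$. So $I=I(l,r,K)$ contains at least $K/(2L)\ge4q$ of them. In particular, its window is defined, and $I$ contains at least $4q-1$ cells of $\pi(l,r,K)$.

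By Lemma 2 with $[a,b]=[l,r]$, each of these cells contains an entry of $\pi(l,r,k)$. A vertex belongs to at most two cells, so $\pi(l,r,k)$ has at least $q$ entries in $I$. Now apply Lemma 2 with $[a,b]=I$. ∎

For the window used by a query, the last entry of $\pi(l,r,k)$ that is at most $m$ therefore lies in $J$. This path has the type of an available site. Since each $f_s(r,k)$ is the weight of a $k$-path from $l$ to $r$,

$$D_k(l,r)=\min_{s\text{ available at level }k}f_s(r,k).\tag{4}$$

### Monotonic Behavior of the Sites

**Lemma 4.** *If $s\prec s'$ are available at level $k$, then $f_s(r,k)-f_{s'}(r,k)$ is nondecreasing in $r$.*

*Proof.* Let $s=(u,h)$, $s'=(u',h')$ and $m<r<r'$. Take a path $b$ attaining $f_s(r',k)$ and a path $b'$ attaining $f_{s'}(r,k)$. We have $b_h<b'_h$: if $h=h'$ then $u<u'$, and if $h>h'$ then $b'_h>m\ge u$.

Uncross the two paths from index $h$ onward, giving the minimum to $b$ and the maximum to $b'$. All entries after index $h$ exceed $m$, so both types are preserved. The endpoints are exchanged. Hence

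$$f_s(r,k)+f_{s'}(r',k)\le f_s(r',k)+f_{s'}(r,k).\qquad∎$$

Let $\beta_k(s,s')$ be the largest $r$ with $f_s(r,k)\le f_{s'}(r,k)$, or $m$ if there is none. By Lemma 4, that inequality holds exactly for $r\le\beta_k(s,s')$.

**Lemma 5.** *Let all sites of $\Sigma$ be available at level $k$. A site that is alive in $\Sigma$ at level $k+1$ is alive in $\Sigma$ at level $k$.*

*Proof.* Suppose $s$ owns $r$ at level $k+1$. Let $v$ be the penultimate entry of a path attaining $f_s(r,k+1)$. Since $s$ is available at level $k$, we have $v>m$. For every $s'\in\Sigma$,

$$f_s(r,k+1)\ge f_s(v,k)+w(v,r),\qquad f_{s'}(r,k+1)\le f_{s'}(v,k)+w(v,r).$$

Therefore

$$f_{s'}(v,k)-f_s(v,k)\ge f_{s'}(r,k+1)-f_s(r,k+1).$$

The right side is nonnegative, and it is positive if $s'\prec s$. So $s$ owns $v$ at level $k$. ∎

### Correctness of the Binary Search

When the sweep deletes a site, that site is not alive among itself and its neighbors. By Lemma 5 it is not alive in that same set at any later level. It can therefore never again be an owner among all available sites. So version $k$ contains a minimizer of (4).

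For version $k$, put $\beta_i=\beta_k(s_i,s_{i+1})$ for $0<i<t$, with $\beta_0=m$ and $\beta_t=n$. Among itself and its neighbors, $s_i$ owns exactly the vertices in $(\beta_{i-1},\beta_i]$. It was not deleted, so

$$\beta_0<\beta_1<\dots<\beta_t.$$

The query's test at position $i$ succeeds exactly when $r\le\beta_i$. The tests thus fail up to some position and succeed from there on. The values $f_{s_i}(r,k)$ decrease up to that position and never decrease afterwards. Hence the search finds the minimum in (4). The recovered path is optimal, so it has $k$ nonempty clusters.

## 3.4 Complexity Analysis

**Few clusters:** There are $O(nL)$ dynamic programming steps, taking $O(n^2L^2)$ time.

**Chosen blocks:** For all powers of two $K\le n$, compute

$$D_K(l,r)=\min_u\bigl(D_{K/2}(l,u)+D_{K/2}(u,r)\bigr)$$

and its leftmost minimizer. This takes $O(n^2L^2)$ time. The minimizer is the middle entry of $\pi(l,r,K)$, and both halves of that path are canonical. Descending through these tables counts the entries of $\pi(l,r,K)$ below any given vertex in $O(L)$ time. Each chosen block therefore costs $O(L^2)$, for a total of $O(n^2L^3)$.

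**Windows:** The window of $I$ takes $q_K$ dynamic programming steps on $I$, with leftmost predecessors. Summing over blocks and scales gives $O(n^2L)$ time.

**Window tables:** By Lemma 3(a),

$$\sum_K\ \sum_{J\text{ of scale }K}nK|J|=O(n^2L^3).\tag{5}$$

The tables take $O(n^2L^3)$ space and $O(n^2L^4)$ time. Afterwards, (3) evaluates any $f_s(r,k)$ in constant time.

**Sweep:** One sweep makes $O(K|J|)$ insertions and deletions. Each changes the neighborhoods of $O(1)$ sites.

Whenever a site's neighborhood changes, compute the first level, from the current one on, at which it is not alive in that neighborhood. Lemma 5 permits a binary search over levels. Testing one level requires at most two values $\beta_k$, each found by binary search. So the computation takes $O(L^2)$ time. A priority queue of these levels identifies all deletions.

Store each site, together with its current successor, in a partially persistent balanced search tree. Such a tree takes logarithmic time and $O(1)$ amortized space per update, and any version can be searched in logarithmic time [11]. By (5), all sweeps take $O(n^2L^5)$ time and $O(n^2L^3)$ space.

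**Query:** A query descends one tree and does constant work per node, which takes $O(\log n)$ time. Recovering the path takes a further $O(k)$ time. This proves Theorem 1. ∎

**Remark:** For $O(\log n)$-bit integer data, the construction can be applied to $\lfloor n^3c(i,j)\rfloor+(j-i)^2$. This is Monge, because the quadratic term has slack at least 2 in (1). It gives every optimal cost within $1/n$ on a word RAM, so the upper bound also holds in the model of Theorem 3.

# 4. Lower Bounds

Both lower bounds use the same effect. The query endpoints can dictate the *size* of the middle clusters while leaving their *position* free. Each query then has to examine about $n$ positions, and different queries examine different candidates.

## 4.1 General Monge Costs

*Proof of Theorem 2.* Let $T=100N$. Take as vertices the numbers $jT+x$, with group $j\in\{0,1,2,3\}$ and integer offset $|x|\le N$. Thus $n=\Theta(N)$. For vertices $U<V$, set

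$$c(U,V)=(V-U)^2+v(V)-\tfrac12\xi(U,V).$$

Here $v(V)=-x^2$ if $V$ has offset $x$ in group 1 or 2, and $v(V)=0$ otherwise. The bit $\xi(U,V)$ is arbitrary from group 1 to group 2, and zero elsewhere. The square has slack at least 2 in (1), so $c$ is Monge.

For $0\le a\le N$, ask for three clusters from $-a$ to $3T+a$. Since $T$ is large, an optimal path visits groups 1 and 2, at some offsets $x$ and $y$. Its cost is

$$3T^2+4aT+a^2+(y-x-a)^2-\tfrac12\xi(T+x,2T+y).$$

The answer reveals whether the diagonal $y-x=a$ of $\xi$ contains a 1.

These diagonals contain at least $(N+1)^2$ entries. Run the structure with $\xi=0$. Each entry must be evaluated with probability at least $1/3$, either in preprocessing or in the query for its diagonal. Otherwise that query could not distinguish $\xi=0$ from a single 1 at that entry. Hence $P+(N+1)t\ge(N+1)^2/3$. ∎

## 4.2 From Formulas to Progressions

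We now turn to Theorem 3. Consider a De Morgan formula with $\nu$ variables and $\sigma=2^{o(\nu)}$ leaves, with negations at the leaves.

**Lemma 6.** *There are integers $Q=2^{\nu/2+o(\nu)}$ and $B,d=O(\sigma\nu^2)$, with $d\ge\nu$, and nonempty integer sets $A_0,\dots,A_d\subseteq[0,N)$, where $N=B(d+1)Q$, with the following property. The formula is satisfiable if and only if there are an integer $0\le a<Q$ and elements $z_j\in A_j$ such that*

$$z_j-z_{j-1}\in\{Ba,\ Ba+1\}\qquad(1\le j\le d).\tag{6}$$

*The sets can be constructed in $N2^{o(\nu)}$ time.*

*Proof.* **Encoding assignments.** Let $b=\lceil2\log_2\nu\rceil$. Split the variables into $\lceil\nu/(2b)\rceil$ pairs of groups of at most $b$ variables each. Give pair $i$ its own prime $m_i\in[2^b,2^{b+1}]$. There are enough such primes for large $\nu$. Their product is $Q=2^{\nu/2+o(\nu)}$.

Two integers $(y,a)$ encode an assignment as follows. The first group of pair $i$ takes the low bits of $y\bmod m_i$, and the second takes the low bits of $(y+a)\bmod m_i$. By the Chinese remainder theorem, every assignment is encoded by some $(y,a)\in[0,Q)^2$.

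Call the first group *visible at time $j$* if $j\equiv0\pmod{m_i}$, and the second if $j\equiv1\pmod{m_i}$. A visible group can be read from $y+ja$ alone. Every group is visible at least once in any $2^{b+1}$ consecutive times.

**Encoding the formula.** Build a maze of grid squares, to be crossed from its lower left corner to its upper right corner by unit moves right or up.

- A literal is a row of $2^{b+1}+2$ squares. Its inner squares are labeled with the literal.
- For AND, identify the end of the first maze with the start of the second.
- For OR, suppose the two mazes run from $(0,0)$ to $(u_1,v_1)$ and to $(u_2,v_2)$. Use the rectangle from $(0,0)$ to $(u_1+u_2+2,\ v_1+v_2+2)$. Place the first maze in its lower right corner and the second in its upper left corner. Join their starts to $(0,0)$, and their ends to the opposite corner, by unlabeled squares along the sides of the rectangle.

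The two branches of an OR touch only at its start and end. In the finished maze, give square $(x,s)$ the time $x+s$. Call a labeled square *closed* if its variable is visible at that time and its literal is false. By induction, the maze can be crossed without entering a closed square exactly when the formula is true.

Let $d$ be the time of the final square, and let $B$ be its second coordinate plus 2. Put $BY+s$ in $A_j$ whenever $0\le Y<(d+1)Q$, the square $(j-s,s)$ belongs to the maze, and that square is not closed when visible variables are read from $Y$. These sets are nonempty, since every time has a square and $Y$ takes all residues.

Since $s\le B-2$, condition (6) says exactly that $Y_j=Y_0+ja$ and $s_j-s_{j-1}\in\{0,1\}$. It describes a crossing of the maze under the assignment encoded by $(Y_0,a)$. Conversely, a satisfying $(y,a)\in[0,Q)^2$ and a crossing give a solution of (6). ∎

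## 4.3 A Lens Made of Clusters

We will specify data through its prefix sums: $W$ is the normalized number of points, and $S$ is their normalized sum. Uniform data corresponds to $S=W^2/2$. Take two perturbed values $S=W^2/2+e$ and $S'=W'^2/2+e'$, with $\Delta=W'-W>0$. Expanding gives

$$-\frac{(S'-S)^2}{\Delta}=E(\Delta,e,e')-\frac{W'^3-W^3}{3}-2(W'e'-We),\tag{7}$$

where

$$E(\Delta,e,e')=\frac{\Delta^3}{12}+(e+e')\Delta-\frac{(e'-e)^2}{\Delta}.$$

The last two terms of (7) telescope along a clustering, so only $E$ affects the optimization.

The next lemma converts the position $p$ of a query endpoint into an almost perfectly linear charge on a later boundary $q$. Given polynomials $e_1,\dots,e_M$, put $e_0=e_{M+1}=0$, $x_0=p$ and $x_{M+1}=q$. Define

$$\Psi(p,q;x)=\sum_{i=0}^{M}E\bigl(1+x_{i+1}-x_i,\ e_i(x_i),\ e_{i+1}(x_{i+1})\bigr).$$

**Lemma 7.** *For every $M\ge3$ there are rational polynomials $e_1=-x^2/8+O(x^3)$ and $e_2,\dots,e_M=O(x^3)$ with the following property. For small $(p,q)$, the minimum of $\Psi(p,q;\cdot)$ over a fixed neighborhood of $0$ is attained at an interior point $x^*=O(\|(p,q)\|)$, and equals*

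$$\varphi(p)+\Bigl(\frac14-\frac p2\Bigr)q+O(\|(p,q)\|^M),\qquad \varphi(p)=\frac{M+1}{12}-\frac p4-\frac{(M-1)p^2}{4}.$$

*Proof.* For any polynomials of the stated form, the Taylor expansion of $\Psi$ through degree two is

$$\varphi(p)+\Bigl(\frac14-\frac p2\Bigr)q+\frac14\sum_{i=1}^{M}(x_{i+1}-x_i+p)^2.$$

Its Hessian in $x$ is positive definite, so $\Psi$ is strictly convex in $x$ near the origin. The implicit function theorem gives an analytic minimizer

$$x_i^*=\ell_i+O(\|(p,q)\|^2),\qquad \ell_i=q+(M+1-i)p.$$

The minimum $\Phi(p,q)$ has the required terms through degree two. Its Taylor coefficients are rational, because those of $x^*$ solve linear systems with rational data.

For $h\ge3$, adding $\theta x^h$ to $e_i$ changes $\Psi$ by $2\theta x_i^h+O(\|(p,q,x)\|^{h+1})$. Evaluate the new function at the old minimizer, and the old function at the new minimizer. The two resulting inequalities show that $\Phi$ changes by

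$$2\theta\ell_i^h+O(\|(p,q)\|^{h+1}).$$

For $h<M$, the powers $\ell_1^h,\dots,\ell_M^h$ span the homogeneous polynomials of degree $h$ in $(p,q)$, by the Vandermonde determinant. We can therefore cancel the terms of degree $3,4,\dots,M-1$ in turn, using rational coefficients and without disturbing lower degrees. ∎

## 4.4 The $k$-Means Instance

Fix $\delta=\varepsilon/4$ and an integer $M>2+2/\delta$. From now on, implicit constants may depend on $\varepsilon$. With the data of Lemma 6 and a sufficiently large constant $C$, put

$$\eta=\frac1{N\lceil N^\delta\rceil},\qquad T=\frac{100d}{\eta},\qquad \rho=C\eta N,\qquad k=d+2M+2.$$

Since $k=N^{o(1)}$ and $d\to\infty$,

$$k^2\rho=o(1),\qquad \rho^M=o(\eta^2),\qquad T^{-2}=o(\eta^2).\tag{8}$$

**Layers:** Each layer $i=0,\dots,k$ has a polynomial $e_i$ and a set of offsets.

- For $1\le i\le M$, take $e_i$ from Lemma 7 and put $e_{k-i}(x)=e_i(-x)$. All other layers have $e_i=0$.
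- For $0\le j\le d$, the *middle layer* $M+1+j$ has offsets $\eta A_j$.
- Every other layer has as offsets all multiples of $1/T$ in $[-\rho,\rho]$.

**Points:** An offset $x$ in layer $i$ gives a *knot* $W=i+x$, with $S(W)=W^2/2+e_i(x)$. All knots are multiples of $1/T$. Between consecutive knots $W<W'$, place $T(W'-W)$ unweighted points at the coordinate

$$\frac{S(W')-S(W)}{W'-W}.$$

These coordinates increase strictly from one gap to the next. Inside layer $i$ they are $i+O(\rho)$, and there $S''\ge3/4-O(\rho)$. Between layers $i$ and $i+1$ the coordinate is $i+1/2+O(\rho)$. The number of points is $n\le(k+1)T=N^{1+\delta+o(1)}$.

**Queries:** For $0\le a<Q$, put

$$\Delta_a=1+\eta Ba,\qquad \alpha_a=\frac{\Delta_a^2+\Delta_a(\Delta_a+\eta)+(\Delta_a+\eta)^2}{12}.$$

Let $p_a$ be $1/2-2\alpha_a$, rounded to the nearest multiple of $1/T$. Then $|p_a|=O(\eta N)$, with a constant independent of $C$. Query $a$ asks for $k$ clusters between the knots $p_a$ and $k-p_a$.

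## 4.5 Proof of Validity

**Boundaries lie at knots.** Assign points to their nearest optimal centers, breaking ties consistently, and split further if fewer than $k$ clusters remain. The range has at least $k$ distinct coordinates, so this gives an optimal clustering that never separates equal points. By (7),

$$\frac{\mathrm{OPT}}{T}=\frac1T\sum_{x\text{ in the range}}x^2-\frac{(k-p_a)^3-p_a^3}{3}+\Gamma_a,\tag{9}$$

where $\Gamma_a$ is the minimum sum of the terms $E$ over $k$ steps between knots.

**Every step advances one layer.** A step that advances $t\ge0$ layers has $E=t^3/12+O(\rho(t+1)^2)$. For $t=0$, this uses $|e'-e|=O(\rho\Delta)$. The $k$ advances sum to $k$. Unless they all equal 1, their cubes sum to at least $k+6$. The total error is $O(k^2\rho)=o(1)$, so they all equal 1 in an optimum.

**The lenses set the cluster size.** Fix the middle offsets $\eta z_0,\dots,\eta z_d$, and put $\alpha=1/4-p_a/2$. Then $|\alpha-\alpha_a|\le1/T$.

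For large $C$, the minimizers in Lemma 7 lie in $[-\rho/2,\rho/2]^M$. Rounding them to multiples of $1/T$ costs $O(T^{-2})$, because the gradient vanishes there. By (8), the best first $M+1$ steps contribute

$$\varphi(p_a)+\alpha\eta z_0+o(\eta^2).$$

By reflection, the best last $M+1$ steps contribute $\varphi(p_a)-\alpha\eta z_d+o(\eta^2)$. Both errors are uniform in $a$ and $z$.

Write $\psi(\Delta)=\Delta^3/12-\alpha\Delta$ and $t_j=z_j-z_{j-1}-Ba$. Middle step $j$ has length $\Delta_a+\eta t_j$, and these lengths sum to $d+\eta(z_d-z_0)$. Hence

$$\Gamma_a=2\varphi(p_a)+d\bigl(\alpha+\psi(\Delta_a)\bigr)+\min_{z}\sum_{j=1}^d\bigl[\psi(\Delta_a+\eta t_j)-\psi(\Delta_a)\bigr]+o(\eta^2).\tag{10}$$

**The cost detects a progression.** By the choice of $\alpha_a$,

$$\psi(\Delta_a+\eta t)-\psi(\Delta_a)=\eta^2t(t-1)\,\frac{3\Delta_a+\eta t+\eta}{12}+(\alpha_a-\alpha)\eta t.$$

For the steps that occur, the fraction is at least $1/5$. The last term has absolute value at most $\eta^2|t|/(100d)$. There are two cases:

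- If $t\in\{0,1\}$, the whole expression has absolute value at most $\eta^2/(100d)$.
- For every other integer, $t(t-1)\ge\max(2,|t|)$, so the expression is at least $\eta^2/3$.

The minimum in (10) is thus at most $\eta^2/100$ if (6) has a solution for this $a$. Otherwise it is at least $\eta^2/3-\eta^2/100$. The other explicit terms of (9) and (10) are computable from $a$ and prefix sums. So query $a$ decides (6) for that value of $a$.

**Integer coordinates.** Round all coordinates to multiples of $T^{-3}$. This keeps them sorted. It changes the cost of every clustering, and the sum of squares of every range, by $O(nk/T^3)=o(T\eta^2)$. The gap therefore survives. Multiplying by $T^3$ gives $O(\log n)$-bit integers, and an additive error of 1 in the scaled cost is negligible.

**Running time.** The instance takes $2^{(1+\delta+o(1))\nu/2}$ time to construct, and $Q\le n$. Under assumption (a), preprocessing and all $Q$ queries take

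$$n^{2-\varepsilon}k^{O(1)}\le2^{(1+\delta)(2-\varepsilon)\nu/2+o(\nu)}=O\bigl(2^{(1-\varepsilon/5)\nu}\bigr)$$

time. By Lemma 6, they decide satisfiability.

For (b), note that $p_a$ is nonincreasing in $a$, so the query ranges are nested. At most $n$ insertions pass through all of them, within the same total time. This proves Theorem 3. ∎

## 4.6 Limitations

Theorem 3 is a conditional barrier. Several standard fine-grained hypotheses were overturned in 2026; see [16] for 3SUM, APSP and min-plus convolution, and [17] on the Exponential Time Hypothesis. The reduction therefore starts from general formulas and assumes nothing about bounded-width CNF satisfiability. We know of no formula satisfiability algorithm with the stated running time. Theorems 1 and 2 need no hypothesis.

The reduction uses $k=n^{o(1)}$, and polylogarithmic $k$ for formulas of polynomial size. It does not settle $k$-means with constant $k$. Both lower bounds concern time, so a smaller data structure is not excluded. The algorithm has not been implemented, and its quadratic storage makes it unsuitable for the largest arrays considered in [1].

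# 5. Conclusion

The logarithmic query time that [1] obtains for a local optimum with two clusters is attainable for the global optimum, on every range and for every $k$. Interlacing forces an optimal clustering through a narrow precomputed window, and a binary search finds where it leaves that window. The preprocessing is quadratic up to logarithmic factors. That exponent is necessary for general Monge costs, and it is necessary for unweighted $k$-means unless formula satisfiability admits an exponential speedup.
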